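# Graph Recovery by Maximum Likelihood under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the unpenalized Gaussian maximum likelihood estimator (MLE) of an *M*-matrix when the dimension $p$ exceeds the sample size $n$. This estimator is known to be accurate on average over its rows, but whether thresholding it recovers the graph has remained open. We settle the question for precision matrices with bounded spectrum. The answer is governed by $\chi$, the largest row sum of the covariance matrix. If $n\gg\chi^4\log p$, every row of the MLE is consistent, without sparsity or incoherence assumptions, and this sample size is sharp. Diagonal dominance forces $\chi=O(\log p)$, so polylogarithmically many samples suffice. Without it, there are bounded-degree models on which the MLE deletes a true edge for every $C\log p\le n\le p$. The same technique shows that adaptive multiple-stage estimation needs only $O(\chi^2d\log p)$ samples for $d$-sparse rows, where at least order $p\log p$ was previously required.

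## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two (MTP₂) exactly when its precision matrix is an *M*-matrix (Karlin and Rinott, 1983). This sign constraint is strong enough to replace a penalty: the constrained MLE exists with two observations in any dimension (Slawski and Hein, 2015; Lauritzen et al., 2019). Slawski and Hein proposed to learn the graph by thresholding this MLE. They proved consistency for fixed $p$, and their evidence in high dimensions was empirical.

The high-dimensional theory of the MLE has so far concerned averaged losses. Soloff et al. (2020) proved that its normalized symmetrized Stein loss is $O(\sqrt{\log p/n})$, which is minimax optimal. Pavez (2022) obtained an analogue for Laplacians. Such bounds allow a vanishing fraction of the rows to be badly wrong, so they do not imply graph recovery. Kelner et al. (2020) noted that they knew of no structure learning guarantee for the MLE, and expected it to fail on ill-conditioned models. Guarantees are available for other procedures, based on conditional independence tests (Wang et al., 2020) or greedy regression (Kelner et al., 2020). Echave-Sustaeta Rodríguez et al. (2026) study spectral sparsification of fitted models.

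Penalized likelihood has a similar gap. Ying et al. (2023) analyze a multiple-stage estimator under the *M*-matrix constraint. Their Frobenius bound requires $n\gtrsim s\log p$, where $s\ge p$ counts all nonzero entries. The entrywise bounds of Ravikumar et al. (2011) for the graphical lasso allow $n\ll p$. They depend on $\chi$, but also on an incoherence condition and on the $\ell_\infty$ norm of an inverse restricted Hessian.

This paper makes three contributions:

- We prove that row $i$ of the unpenalized MLE has squared error $O(\chi_i^2\sqrt{\log p/n})$, where $\chi_i$ is the $i$-th row sum of the covariance matrix. For bounded degree and bounded $\chi$, thresholding recovers the graph at the information-theoretically optimal sample size.
- We prove that the requirement $n\gtrsim\chi^4\log p$ is sharp. Bounded spectrum and bounded degree do not guarantee graph recovery by the MLE, even when $n=p$.
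- We give row-wise bounds and an exact oracle property for the estimator of Ying et al. (2023) in the regime $n\ll p$, without incoherence.

The proofs rest on two facts. The first is a maximum principle that localizes the Stein loss to individual rows. The second is that every fitted covariance of the MLE is at least of order $\sqrt{\log p/n}$. This spurious positive dependence acts as an $\ell_1$ penalty, and it also causes the failure when $\chi$ is large.

We write $A_i$ for the $i$-th row of $A$, viewed as a column vector. The norms $\|A\|_{\max}$, $\|A\|_\infty$ and $\|A\|_2$ are the largest absolute entry, the largest absolute row sum and the spectral norm. The symbol $\le$ is entrywise, and $\preceq$ is the semidefinite order.

## 2 Preliminaries and Problem Formulation

We first collect standard facts about *M*-matrices and then define the estimators.

### 2.1 MTP₂ Gaussian Graphical Models

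Let $\mathcal M^p$ be the set of positive definite matrices with nonpositive off-diagonal entries. Every $A\in\mathcal M^p$ has the following properties (Berman and Plemmons, 1994).

**(M1)** $A^{-1}\ge0$, and principal submatrices and Schur complements of $A$ are *M*-matrices. Hence all regression coefficients and conditional covariances under $N(0,A^{-1})$ are nonnegative.

**(M2)** $A\preceq2\operatorname{diag}(A)$ and $\sum_{ij}|A_{ij}|\le2\operatorname{tr}A$. Both follow from $|x|^\top A|x|\ge0$.

We observe $n\ge2$ independent draws from $N(0,\Sigma)$, where $\Theta=\Sigma^{-1}\in\mathcal M^p$. The true edges are the pairs $i\ne j$ with $\Theta_{ij}\neq0$. Let $\kappa$ be the smallest $|\Theta_{ij}|$ over true edges, and let $d$ be the largest number of nonzero entries in a row of $\Theta$. Define the *susceptibilities*

$$\chi_i=\sum_j\Sigma_{ij},\qquad \chi=\max_i\chi_i .$$

### 2.2 Problem Formulation

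Let $S$ be the sample covariance matrix. For symmetric weights $\Lambda\ge0$ with zero diagonal, consider

$$\underset{A\in\mathcal M^p}{\text{minimize}}\quad-\log\det A+\operatorname{tr}(AS)+\sum_{i\ne j}\Lambda_{ij}|A_{ij}|.\tag{1}$$

Almost surely there is a unique minimizer $\widehat\Theta$. With $\widehat\Sigma=\widehat\Theta^{-1}$, it is characterized by the Karush–Kuhn–Tucker (KKT) conditions

$$\widehat\Sigma=S-\Lambda+\Gamma,\qquad\Gamma\ge0,\qquad\Gamma_{ij}\widehat\Theta_{ij}=0\ \text{ for all }i,j.\tag{2}$$

The MLE is the case $\Lambda=0$, and $\widehat\Theta$ denotes the MLE unless stated otherwise.

The multiple-stage estimator starts from a diagonal $\widehat\Theta^{(0)}$. At stage $k$, it obtains $\widehat\Theta^{(k)}$ from (1) with $\Lambda_{ij}=p_\lambda(|\widehat\Theta^{(k-1)}_{ij}|)$, where $p_\lambda\ge0$ is a weight-updating function.

## 3 Analysis of Estimation Error

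We use the eigenvalue condition of Ying et al. (2023) throughout.

**Assumption 3.1.** The eigenvalues of $\Theta$ lie in $[1/K,K]$.

The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. Note that $\chi_i\ge1/K$ and $\sum_i\chi_i^2\le K^2p$. Set

$$\delta=C_0\sqrt{\log p/n},\qquad \mathcal E=\{\|S-\Sigma\|_{\max}\le\delta\}.$$

By Bernstein's inequality, we can fix $C_0=C_0(K)\ge1$ so that $\mathbb P(\mathcal E)\ge1-p^{-2}$ whenever $n\ge\log p$.

### 3.1 Maximum Likelihood Estimation

The following theorem, proven in Appendix A.3, is our main result.

**Theorem 3.2.** *Suppose $C\chi^4\log p\le n\le p$. With probability at least $1-1/p$, the MLE satisfies, for all $i$ and $j$,*

$$\|\widehat\Theta_i-\Theta_i\|_2^2\le C\chi_i^2\sqrt{\frac{\log p}{n}},\tag{3}$$

$$\big|(2\widehat\Theta-\widehat\Theta S\widehat\Theta-\Theta)_{ij}\big|\le C\chi_i\chi_j\sqrt{\frac{\log p}{n}}.\tag{4}$$

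No sparsity is assumed. Since the average of $\chi_i^2$ is at most $K^2$, averaging (3) over rows returns the rate of Soloff et al. (2020). Thus (3) describes how their total error can be distributed among the rows. The correction in (4) is that of Janková and van de Geer (2015), applied here to an estimator with no tuning parameter.

For sparse models, the MLE itself attains a parametric entrywise rate. Let $\widehat\Theta^\tau$ be the MLE with all off-diagonal entries of magnitude at most $\tau$ set to zero.

**Theorem 3.3.** *Under the conditions and on the event of Theorem 3.2,*

$$\|\widehat\Theta-\Theta\|_{\max}\le C\chi^8\sqrt d\,\delta .$$

*Moreover, for every $\tau\ge C\chi^2\delta$,*

$$\max_i\|\widehat\Theta^\tau_i-\Theta_i\|_2\le C\sqrt d\,(\chi^8\delta+\tau),\qquad\|\widehat\Theta^\tau-\Theta\|_2\le Cd\,(\chi^{10}\delta+\tau).$$

For bounded $\chi$ and $\tau\asymp\delta$, the spectral bound has the order of the minimax rate for sparse precision matrices without sign constraints (Cai et al., 2016). The powers of $\chi$ in Theorem 3.3 are not optimized.

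**Corollary 3.4.** *Under the conditions of Theorem 3.2, suppose also that*

$$n\ge C\min\Big\{\frac{\chi^4}{\kappa^4},\frac{\chi^{16}d}{\kappa^2}\Big\}\log p .$$

*Then $\widehat\Theta^{\kappa/2}$ has exactly the true graph with probability at least $1-1/p$.*

Indeed, the two theorems give $\|\widehat\Theta-\Theta\|_{\max}<\kappa/2$. For bounded $d$ and $\chi$, the sample size matches the lower bound $\Omega(\kappa^{-2}\log p)$, which applies to all methods (Wang et al., 2010; see Kelner et al., 2020, for the MTP₂ case).

The next result explains why no penalty is needed. It places no restriction on $\chi$.

**Theorem 3.5.** *Suppose $C\log p\le n\le p$. With probability at least $1-1/p$, the event $\mathcal E$ holds and*

$$\min_{i,j}\widehat\Sigma_{ij}\ge c\,\delta.\tag{5}$$

Soloff et al. (2020) showed that $\lambda_{\max}(\widehat\Sigma)\gtrsim p/\sqrt n$ when $\Sigma=I$. Inequality (5) shows that this bias is present in every entry, at the level of the largest sampling error.Positive Gram matrices are known to regularize nonnegative least squares (Meinshausen, 2013; Slawski and Hein, 2013). Here the estimator creates that positivity itself.

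### 3.2 Sharpness and Diagonal Dominance

We next show that the dependence on $\chi$ cannot be avoided. The proof is in Appendix A.5.

**Theorem 3.6.** *Suppose $C\log p\le n\le p$. The following statements hold on the event of Theorem 3.5.*

*(a) For each $1\le m<p$, there is a model with $K=2$ and $\chi\asymp\sqrt m$ for which $\max_i\|\widehat\Theta_i-\Theta_i\|_2\le1/4$ implies $n\ge c\chi^4\log p$.*

*(b) Consider any model satisfying Assumption 3.1 and any $\varepsilon\in(0,1/2]$. If $|\widehat\Theta_{ij}-\Theta_{ij}|\le\varepsilon|\Theta_{ij}|$ whenever $\Theta_{ij}\neq0$, then*

$$n\ge\frac{c\,\chi^4}{p^{C\varepsilon}\log^3p}.$$

*(c) For infinitely many $p$, there is a model of maximum degree $50$, with $K$ and $\kappa$ absolute constants, for which $\widehat\Theta_{ij}=0$ on some true edge.*

Part (a) matches Theorem 3.2 up to a constant factor.

Part (b) applies to each model individually. For any sequence of models with $\kappa$ bounded below and $\chi=p^{a+o(1)}$, where $0<a<1/4$, it shows together with Theorem 3.2 that the threshold for entrywise consistency is $n=p^{4a+o(1)}$.

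In part (c), no threshold recovers the graph, even if it is chosen with knowledge of $\Theta$. This is a limitation of the MLE, since the algorithm of Kelner et al. (2020) learns these models from $O(\log p)$ samples.

Diagonal dominance excludes this behavior.

**Corollary 3.7.** *If $\Theta\mathbf 1\ge0$, then $\chi\le C\log p$. Consequently, all rows of the MLE are uniformly consistent when $\log^5p\ll n\le p$.*

### 3.3 Adaptive Estimation

An explicit penalty lowers the power of $\chi$ from four to two. We use a condition of the type in Ying et al. (2023), with a concavity parameter that scales with $\chi$.

**Assumption 3.8.** The function $p_\lambda$ is nonincreasing, $p_\lambda(0)=\lambda$, $p_\lambda(c_0\lambda)\ge\lambda/2$, and $p_\lambda(x)=0$ for $x\ge\gamma\lambda$. Here $c_0\ge32K^3\chi$ and $\kappa\ge(c_0+\gamma)\lambda$.

**Theorem 3.9.** *Under Assumptions 3.1 and 3.8, let $2\delta\le\lambda\le(24K^2\chi\sqrt d)^{-1}$. On $\mathcal E$, for all $i$ and all $k\ge1$,*

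$$\|\widehat\Theta^{(k)}_i-\Theta_i\|_2\le\underbrace{16K^3\chi_i\sqrt d\,\delta}_{\text{statistical error}}+\underbrace{48K^3\chi_i\sqrt d\,\lambda\,2^{-k}}_{\text{optimization error}} .$$

*Suppose further that $\lambda\ge14K^2\chi\sqrt d\,\delta$. Then, for $k\ge2+\frac12\log_2d$, the estimate $\widehat\Theta^{(k)}$ has exactly the true graph and equals the M-matrix MLE computed with that graph known.*

The range of $\lambda$ is nonempty once $n\ge C\chi^2d\log p$, and $n\le p$ is not required. Summing the statistical error over rows gives the Frobenius rate $\sqrt{pd\log p/n}$, with a constant free of $\chi$.

## 4 Conclusions

For well-conditioned MTP₂ Gaussian models, the thresholded MLE is a consistent graph estimator in high dimensions when the covariance has small row sums. The sample size for uniform consistency of its rows is of order $\chi^4\log p$. This is polylogarithmic for diagonally dominant *M*-matrices, while for general *M*-matrices the MLE can fail throughout the range $n\le p$. Our results do not cover pervasive factors, which violate Assumption 3.1, or the estimator that imposes diagonal dominance as a constraint.

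## A Proofs

Appendix A.1 contains three lemmas. We prove Theorem 3.5 next, because the other results on the MLE use it.

For any $\widehat\Theta\in\mathcal M^p$, write

$$E=S-\Sigma,\qquad\Delta=\widehat\Theta-\Theta,\qquad D=\widehat\Sigma-\Sigma,\qquad G=D\widehat\Theta D\succeq0 .$$

Direct multiplication gives

$$\Theta G=-\Delta D,\qquad\Theta G\Theta=\Delta\widehat\Sigma\Delta,\qquad G=D+\Sigma\Delta\Sigma=\widehat\Sigma-2\Sigma+\Sigma\widehat\Theta\Sigma.\tag{6}$$

If $\widehat\Theta$ solves (1), then $\Delta_{jk}\Gamma_{jk}=-\Theta_{jk}\Gamma_{jk}\ge0$. Hence (2) yields a separate inequality for each row:

$$(\Theta G)_{jj}\le\sum_k\Delta_{jk}(\Lambda_{jk}-E_{jk}).\tag{7}$$

The left sides sum to twice the unnormalized symmetrized Stein loss, but individually they need not be nonnegative. The first lemma overcomes this difficulty.

### A.1 Lemmas

**Lemma A.1 (Maximum principle).** *Let $G\succeq0$ be any matrix such that $(\Theta G)_{jj}\le a\chi_j$ for all $j$. Then, for all $i$,*

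$$G_{ii}\le2a\chi_i^2,\qquad(\Theta G\Theta)_{ii}\le2K^2a\chi_i^2 .$$

*Proof.* We use a discrete Picone-type identity, which is closely related to the classical diagonal stability of *M*-matrices. Let $u=\Sigma\mathbf 1$, so that $u_j=\chi_j$ and $\Theta u=\mathbf 1$. Put $w_{jk}=-\Theta_{jk}u_k\ge0$ for $k\ne j$. Products and quotients of vectors are taken entrywise. For any vector $z$,

$$(\Theta(uz))_j=z_j+\sum_{k\ne j}w_{jk}(z_j-z_k),\qquad 1+\sum_{k\ne j}w_{jk}=\Theta_{jj}u_j .$$

Given $x$, let $y=x/u$, and apply the first identity to $z=y$ and to $z=y^2$. The Cauchy–Schwarz inequality gives

$$2y_j(\Theta x)_j-(\Theta(x^2/u))_j=y_j^2+\sum_{k\ne j}w_{jk}(y_j-y_k)^2\ge\frac{(\Theta x)_j^2}{\Theta_{jj}u_j}.$$

Take expectations over $x\sim N(0,G)$. With $g_j=G_{jj}$ and $q_j=(\Theta G\Theta)_{jj}/(\Theta_{jj}u_j)$, we obtain

$$\Theta(g/u)+q\le2a\mathbf 1 .$$

Multiplying by $\Sigma\ge0$ gives $g/u+\Sigma q\le2au$. Both claims follow, since $g,q\ge0$, $\Sigma_{ii}\ge1/K$ and $\Theta_{ii}\le K$. ∎

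By (M2), $\widehat\Sigma\succeq I/(2T)$, where $T=\max_j\widehat\Theta_{jj}$. When Lemma A.1 applies to the matrix $G$ in (6), it therefore yields

$$\|\Delta_i\|_2^2\le4K^2Ta\chi_i^2.\tag{8}$$

**Lemma A.2.** *Let $O$ be obtained from $\{1,\dots,p\}$ by deleting two indices. Let $\Sigma^\circ$ be the MLE covariance computed from $S_{OO}$. Then $\widehat\Sigma_{OO}\preceq5\Sigma^\circ$.*

*Proof.* Put $\Theta^\circ=(\Sigma^\circ)^{-1}$ and $\widetilde\Theta=(\widehat\Sigma_{OO})^{-1}$. The latter is a Schur complement of $\widehat\Theta$. It is therefore an *M*-matrix, and $\widetilde\Theta\oplus0\preceq\widehat\Theta$. By (2),

$$\operatorname{tr}(\widetilde\Theta S_{OO})\le\operatorname{tr}(\widehat\Theta S)=p,\qquad\operatorname{tr}(\Theta^\circ\widehat\Sigma_{OO})\le\operatorname{tr}(\Theta^\circ S_{OO})=p-2 .$$

Optimality of $\Theta^\circ$ now gives $\log\det\Sigma^\circ+p-2\le\log\det\widehat\Sigma_{OO}+p$. The eigenvalues $\mu_l$ of $\Theta^\circ\widehat\Sigma_{OO}$ thus satisfy $\sum_l(\mu_l-1-\log\mu_l)\le2$. Every summand is nonnegative, so $\mu_l<5$. ∎

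**Lemma A.3.** *Let $\widehat\Sigma$ be the inverse of an M-matrix, and let $i\neq j$ lie outside a set $B$. Suppose $\widehat\Sigma_{il},\widehat\Sigma_{jl}\ge t>0$ for all $l\in B$. Then, for every probability vector $\pi$ supported on $B$,*

$$\widehat\Sigma_{ij}\ge\frac{t^2}{\pi^\top\widehat\Sigma\pi}.$$

*Proof.* We may assume that $\pi$ minimizes $e=\pi^\top\widehat\Sigma\pi$, and replace $B$ by the support of $\pi$. First-order optimality gives $\widehat\Sigma_{BB}\pi=e\mathbf 1$.

By (M1), $\beta=(\widehat\Sigma_{BB})^{-1}\widehat\Sigma_{Bi}\ge0$, and the conditional covariance $\widehat\Sigma_{ij}-\beta^\top\widehat\Sigma_{Bj}$ is nonnegative. Hence

$$\widehat\Sigma_{ij}\ge t\,\beta^\top\mathbf 1=t\,\pi^\top\widehat\Sigma_{Bi}/e\ge t^2/e .\qquad∎$$

### A.2 Proof of Theorem 3.5

By enlarging the constant in $C\log p\le n\le p$, we may assume that $\delta$ is sufficiently small and $p$ sufficiently large in terms of $K$.

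Fix $i\ne j$, and let $O$ contain the remaining indices. Denote the columns of the data matrix $X$ by $x_l\in\mathbb R^n$. We will construct a set $B\subseteq O$ to which Lemma A.3 applies.

*Step 1: Conditioning.* Gaussian regression gives

$$x_i=a+\sigma\xi,\qquad x_j=a'+\nu\xi+\sigma'\xi' .$$

Here $a,a'$ are functions of $X_O$, and $\xi,\xi'$ are standard Gaussian vectors, independent of each other and of $X_O$. We have $\sigma,\sigma'\ge K^{-1/2}$, and $\nu\ge0$ by (M1). Each of $a,a'$ has i.i.d. centered Gaussian entries of variance at most $K$.

Since $C\log p\le n\le p$, standard Gaussian norm bounds show that, with probability at least $1-p^{-4}$,

$$\|X_O\|_2^2\le9Kp,\qquad\|a\|_2^2,\ \|a'\|_2^2\le2Kn.\tag{9}$$

Condition on any $X_O$ satisfying (9) and $\|E_{OO}\|_{\max}\le\delta$.

*Step 2: An average bound for the submodel.* This step follows the argument of Soloff et al. (2020). Let $\Theta^\circ=(\Sigma^\circ)^{-1}$ be the MLE based on $X_O$. Its target is the *M*-matrix $\Theta'=(\Sigma_{OO})^{-1}$, whose spectrum lies in $[1/K,K]$. Let $G^\circ$ be the corresponding matrix in (6), and put $J=\operatorname{tr}(\Theta'G^\circ)$.

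By (6), $J\ge\operatorname{tr}(\Theta^\circ)/K-2p$. Summing (7) and using (M2), we get

$$J\le2\delta(\operatorname{tr}\Theta^\circ+Kp)\le2K\delta(J+3p).$$

Thus $J\le12K\delta p$ and $\operatorname{tr}G^\circ\le12K^2\delta p$. Identity (6) also gives $\Sigma^\circ\preceq2\Sigma_{OO}+G^\circ$.

*Step 3: Candidate indices.* Call $l\in O$ *good* if

$$G^\circ_{ll}\le100K^2\delta\qquad\text{and}\qquad|a^\top x_l|,\ |a'^\top x_l|\le15K\sqrt n .$$

By Step 2, (9) and Markov's inequality, at most $0.28p$ indices fail to be good.

Let $\eta=10^{-3}$. Since $\|\Sigma_l\|_2\le K$, each row of $\Sigma$ has at most $C$ entries larger than $\eta/(4K)$. Greedy selection therefore gives a set $U$ of at least $cp$ good indices whose pairwise covariances are at most $\eta/(4K)$. Their pairwise sample correlations are at most $\eta$, because $\delta\le\eta/(4K)$ and $S_{ll}\ge1/(2K)$. The set $U$ depends only on $X_O$.

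*Step 4: Indices correlated with both $i$ and $j$.* Let $m=\lfloor p^{1/5}\rfloor$ and $z=\frac1{10}\sqrt{\log p}$. For any $m$ indices in $U$, the variables $Z_l=\xi^\top x_l/\|x_l\|_2$ are standard Gaussian with correlations at most $\eta$.

Slepian's inequality (Slepian, 1962) states that $\mathbb P(\max_lZ_l\le z)$ can only increase when the correlations are increased. Comparing with $\sqrt\eta\,\zeta_0+\sqrt{1-\eta}\,\zeta_l$, for independent standard Gaussians $\zeta_l$, we obtain

$$\mathbb P\big(\max_lZ_l\le z\big)\le e^{-z^2/(2\eta)}+\mathbb P\big(\sqrt{1-\eta}\,\zeta_1\le2z\big)^m\le p^{-5}+(1-p^{-0.03})^m\le2p^{-5}.$$

Split $U$ into groups of size $m$, discarding any remainder, and select from each group an index with $Z_l>z$. Regroup the selected indices and repeat with the independent vector $\xi'$. With probability at least $1-4p^{-4}$, this produces a set $B\subseteq U$ such that

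$$|B|\ge cp^{3/5}\ge\sqrt n\ge1/\delta,\qquad \xi^\top x_l,\ \xi'^\top x_l\ge z\|x_l\|_2\quad(l\in B).$$

For $l\in B$, goodness and $\nu\ge0$ give

$$S_{il},\ S_{jl}\ge\frac{z/(\sqrt2K)-15K}{\sqrt n}\ge c\delta .$$

By (2), the same bound holds for $\widehat\Sigma_{il}$ and $\widehat\Sigma_{jl}$.

*Step 5: Conclusion.* Let $\pi$ be uniform on $B$. Lemma A.2, Step 2 and $G^\circ\succeq0$ imply

$$\pi^\top\widehat\Sigma\pi\le5\Big(\frac{2K}{|B|}+\max_{l\in B}G^\circ_{ll}\Big)\le C\delta .$$

Lemma A.3 gives $\widehat\Sigma_{ij}\ge c\delta$.

The probability that $\mathcal E$ holds and this inequality fails is at most $5p^{-4}$ for each pair. On $\mathcal E$, the diagonal entries satisfy $\widehat\Sigma_{ii}=S_{ii}\ge1/(2K)$. A union bound completes the proof. ∎

### A.3 Proof of Theorem 3.2

Work on the event of Theorem 3.5. Fix $j$, and define $\beta_l=-\widehat\Theta_{jl}/\widehat\Theta_{jj}\ge0$ for $l\ne j$, with $\beta_j=0$. If $\beta_k>0$, then $\widehat\Theta\widehat\Sigma=I$ and (2) give

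$$\sum_l\beta_l\widehat\Sigma_{lk}=\widehat\Sigma_{jk}=S_{jk}\le\Sigma_{jk}+\delta.\tag{10}$$

There are two cases.

- Some $k$ with $\beta_k>0$ has $\Sigma_{jk}\le\delta$. Then (5) and (10) give $c\delta\|\beta\|_1\le2\delta$.
- Every $k$ with $\beta_k>0$ has $\Sigma_{jk}>\delta$. Keeping only the term $l=k$ in (10) gives $\beta_k\le4K\Sigma_{jk}$.

In both cases $1+\|\beta\|_1\le C\chi_j$. Similarly, the population identity $(\Theta\Sigma)_{jk}=0$ gives $|\Theta_{jk}|\le K^2\Sigma_{jk}$ for $k\neq j$, so $\|\Theta_j\|_1\le C\chi_j$.

Next let $y=e_j-\beta$. Complementary slackness gives $y^\top\Gamma y=\beta^\top\Gamma\beta\ge0$. Therefore

$$\frac1{\widehat\Theta_{jj}}=y^\top\widehat\Sigma y\ge y^\top Sy\ge\frac1K-C\delta\chi_j^2\ge\frac1{2K},$$

where the last step uses $n\ge C\chi^4\log p$. Hence $T\le2K$ and $\|\widehat\Theta_j\|_1\le C\chi_j$.

Now (7) yields $(\Theta G)_{jj}\le\delta\|\Delta_j\|_1\le C\delta\chi_j$ for all $j$. Lemma A.1 and (8) give

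$$G_{ii}\le C\delta\chi_i^2,\qquad\|\Delta_i\|_2^2\le C\delta\chi_i^2,\tag{11}$$

which proves (3). Finally,

$$2\widehat\Theta-\widehat\Theta S\widehat\Theta-\Theta=-\Delta\Sigma\Delta-\widehat\Theta E\widehat\Theta .$$

The $(i,j)$ entry has magnitude at most $K\|\Delta_i\|_2\|\Delta_j\|_2+\delta\|\widehat\Theta_i\|_1\|\widehat\Theta_j\|_1$. This proves (4). ∎

### A.4 Proof of Theorem 3.3

Let $P=-\Delta$, with entrywise positive and negative parts $P_+$ and $P_-$. By (2) and (6),

$$\Sigma P\Sigma=E-G+\Gamma .$$

By (11) and $G\succeq0$, we have $\|E-G\|_{\max}\le\delta_1:=C\chi^2\delta$. If $P_{ij}>0$, then $\widehat\Theta_{ij}\ne0$, so $\Gamma_{ij}=0$. Since $\Gamma\ge0$, it follows that

$$\operatorname{sign}(P_{ij})\,(\Sigma P\Sigma)_{ij}\le\delta_1\quad\text{for all }i,j.\tag{12}$$

Put $\theta=K^2\delta_1$ and $R=(P_+-\theta)_+-P_-$, so that $0\le P-R\le\theta$ entrywise. Let $b=\max_i\|R_i\|_2$.

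The matrix $P_-$ vanishes outside the support of $\Theta$, so $\|P_-\|_\infty\le\sqrt d\,b$. Where $P_{ij}>0$, (12) gives

$$P_{ij}\le K^2(\Sigma P_+\Sigma)_{ij}\le\theta+K^2(\Sigma P_-\Sigma)_{ij}.$$

Hence $R_+\le K^2\Sigma P_-\Sigma$, and

$$\|R\|_\infty\le C\chi^2\sqrt d\,b.\tag{13}$$

The nonzero entries of $R$ have the same signs as those of $P$. Thus (12) also gives

$$\operatorname{sign}(R_{ij})(\Sigma R\Sigma)_{ij}\le\delta_1+\chi^2\theta\le C\chi^4\delta .$$

Apply Lemma A.1 to $G'=\Sigma R\Sigma R\Sigma\succeq0$. We have $(\Theta G')_{jj}\le C\chi^4\delta\|R\|_\infty$ and $(\Theta G'\Theta)_{ii}\ge\|R_i\|_2^2/K$. Together with (13), this gives

$$b^2\le C\chi^6\delta\|R\|_\infty\le C\chi^8\delta\sqrt d\,b .$$

So $b\le C\chi^8\sqrt d\,\delta$ and $\|R\|_\infty\le C\chi^{10}d\delta$. The first claim follows from $\|\Delta\|_{\max}\le b+\theta$.

Now let $\tau\ge2\theta$. Outside the support of $\Theta$, we have $|\widehat\Theta^\tau_{ij}|\le2|R_{ij}|$. On the support, $|\widehat\Theta^\tau_{ij}-\Theta_{ij}|\le|R_{ij}|+2\tau$. Taking row norms gives the remaining claims, since $\|A\|_2\le\|A\|_\infty$ for symmetric $A$. ∎

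### A.5 Proofs of Theorem 3.6 and Corollary 3.7

We first show that, on the event of Theorem 3.5, there is a vector $v$ with

$$\widehat\Theta v\ge0,\qquad\mathbf 1\le v\le C\delta^{-1/2}\mathbf 1.\tag{14}$$

Let $f=c\delta$ be the bound in (5), and let $\mathcal V=\{u\ge\mathbf 1:\widehat\Theta u\ge0\}$. This set contains $\widehat\Sigma_k/f$ for every $k$. Because the off-diagonal entries of $\widehat\Theta$ are nonpositive, the entrywise infimum $v$ of $\mathcal V$ belongs to $\mathcal V$.

By minimality, $\widehat\Sigma_{ik}\ge fv_i$ for all $i,k$. Hence $\widehat\Sigma_i/(fv_i)\in\mathcal V$, and a second use of minimality gives $fv_i^2\le\widehat\Sigma_{ii}\le2K$. This proves (14).

*Part (a).* Let $\Theta$ have unit diagonal and $\Theta_{1l}=\Theta_{l1}=-1/(2\sqrt m)$ for $2\le l\le m+1$, with all other entries zero. Its spectrum lies in $[1/2,3/2]$, and $\chi=\frac43(1+\sqrt m/2)$.

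If $\|\Delta_1\|_2\le1/4$, then $\widehat\Theta_{11}\le5/4$ and $\sum_{l\ne1}|\widehat\Theta_{1l}|\ge\sqrt m/4$. By (14), $\sqrt m/5\le v_1\le C\delta^{-1/2}$. This gives $n\ge cm^2\log p$.

*Part (b) and Corollary 3.7.* Let $H=I-\operatorname{diag}(\Theta)^{-1}\Theta\ge0$. This matrix is similar, through $\operatorname{diag}(\Theta)^{1/2}$, to a nonnegative symmetric matrix whose largest eigenvalue is at most $1-K^{-2}$. Therefore

$$\Sigma\mathbf 1\le K\sum_{t\ge0}H^t\mathbf 1,\qquad\|H^t\mathbf 1\|_2\le K\sqrt p\,(1-K^{-2})^t .$$

Suppose $v\ge\mathbf 1$ and $Hv\le e^\alpha v$ for some $\alpha\in[0,2]$. Use $H^t\mathbf 1\le e^{\alpha t}v$ for $t\le\lceil K^2\log p\rceil$, and the spectral bound for larger $t$. This yields

$$\chi\le Cp^{C\alpha}\log p\cdot\max_iv_i.\tag{15}$$

Taking $v=\mathbf 1$ and $\alpha=0$ gives $\chi\le C\log p$ under diagonal dominance. With Theorem 3.2, this proves Corollary 3.7.

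Under the hypothesis of (b), the vector in (14) satisfies $(1-\varepsilon)Hv\le(1+\varepsilon)v$. We may thus take $\alpha=3\varepsilon$. Raising (15) to the fourth power proves (b).

*Part (c).* Take a complete $25$-ary tree of depth $h$, so that $p\le2\cdot25^h$. Let $r=0.196$ and $s=0.04$. The root variable is standard Gaussian. Every other variable equals $r$ times its parent plus Gaussian noise. The noise is independent across sibling groups, and within each group it has covariance

$$(1-s)I+(s-r^2)\mathbf 1\mathbf 1^\top .$$

Let $F$ be the matrix that copies each parent's value to its children. Let $W$ be the block-diagonal covariance of the root and the noise. Then

$$\Theta=(I-rF)^\top W^{-1}(I-rF).$$

Since $\|rF\|_2=0.98$ and $0.96I\preceq W\preceq I$, Assumption 3.1 holds with $K=2500$.

Since $s>r^2$, the entries of $\Theta$ are negative on sibling pairs and parent–child pairs, with values independent of $h$. All other off-diagonal entries vanish. Thus $\Theta\in\mathcal M^p$, the maximum degree is $50$, and $\kappa$ is an absolute constant.

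All variances equal one, parent–child covariances equal $r$, and sibling covariances equal $s$. Regressing a parent on its children therefore gives the coefficient $r/(1+24s)=0.1$ for each child.

Suppose that $\widehat\Theta$ is nonzero on every true edge. Let $B$ consist of a parent and its children. This set is a clique, so (2) gives $\widehat\Sigma_{BB}=S_{BB}$. For small $\delta$, the fitted regression coefficients of the parent on its children are then at least $0.095$.

Let $O$ be the complement of $B$. The Schur complement formula and (M1) give

$$(\widehat\Sigma_{BB})^{-1}v_B=(\widehat\Theta v)_B-\widehat\Theta_{BO}(\widehat\Theta_{OO})^{-1}(\widehat\Theta v)_O\ge0 .$$

So the value of $v$ at each parent is at least $0.095$ times its sum over the children. Since $v\ge\mathbf 1$ at the leaves, $v_{\rm root}\ge2.375^h$.

However, (14) and $n\le p$ give $v_{\rm root}\le Cp^{1/4}\le C(\sqrt5)^h$. Since $\sqrt5<2.375$, this is a contradiction for all large $h$. ∎

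### A.6 Proof of Theorem 3.9

We combine Lemma A.1 with a row-wise version of the contraction argument in Zhang (2010) and Ying et al. (2023).

Call an off-diagonal entry *misjudged* at stage $k$ if its error exceeds $c_0\lambda$. Let $m_k$ be the largest number of such entries in a row, so that $m_0\le d$. Put

$$a_k=\delta\sqrt d+2\lambda\sqrt{m_{k-1}},\qquad b_k=\max_i\|\widehat\Theta^{(k)}_i-\Theta_i\|_2/\chi_i .$$

Consider the terms of (7) for row $j$ at stage $k$.

- An entry $(j,l)$ misjudged at stage $k-1$ contributes at most $2\lambda|\Delta_{jl}|$.
- Every other entry in the support of $\Theta$ has weight zero and contributes at most $\delta|\Delta_{jl}|$.
- Each remaining entry has weight at least $\lambda/2\ge\delta$ and $\Delta_{jl}\le0$, so its contribution is nonpositive.

Hence $(\Theta G)_{jj}\le a_k\|\Delta_j\|_2\le a_kb_k\chi_j$. By (8), $b_k\le4K^2Ta_k$, while $T\le K+\chi b_k$.

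If $a_k\le3\lambda\sqrt d$, then $8K^2\chi a_k\le1$. Consequently $T\le2K$, and

$$b_k\le8K^3a_k,\qquad2\lambda\sqrt{m_k}\le\frac{2\chi b_k}{c_0}\le\frac{a_k}2.\tag{16}$$

Thus $a_{k+1}\le\delta\sqrt d+a_k/2\le3\lambda\sqrt d$. Since $a_1\le3\lambda\sqrt d$, induction gives (16) for all $k$, together with

$$a_k\le\sqrt d\,(2\delta+6\cdot2^{-k}\lambda).$$

This proves the error bound.

Now assume $\lambda\ge14K^2\chi\sqrt d\,\delta$. If $2^k\ge2\sqrt d$, then $a_k<4\lambda$, and (16) forces $m_k=0$. At every later stage, the weights vanish on true edges and are at least $\lambda/2$ on all other pairs.

Let $\bar\Theta=\bar\Sigma^{-1}$ be the MLE over *M*-matrices supported on the true graph. Its KKT conditions give $(\Theta G)_{jj}\le\delta\sqrt d\,\|\Delta_j\|_2$, where $G$ and $\Delta$ now refer to $\bar\Theta$. The preceding argument and Lemma A.1 yield $G_{ii}\le16K^3\chi^2d\delta^2$.

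By the Cauchy–Schwarz inequality, $D_{ij}^2\le G_{ii}\bar\Sigma_{jj}\le2KG_{ii}$. Therefore

$$\|\bar\Sigma-S\|_{\max}\le7K^2\chi\sqrt d\,\delta\le\lambda/2 .$$

It follows that $\bar\Theta$ satisfies (2) for the weights above, so $\widehat\Theta^{(k)}=\bar\Theta$ for $k\ge2+\frac12\log_2d$. No true edge is lost, because $m_k=0$ and $\kappa>c_0\lambda$. ∎
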